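# A short proof of robust upper bounds for American put options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Xue, and Liu (2019) bound the price of an American put in terms of the maximal quadratic variation $q^2$ of the stock's excess log returns. Their setting is a frictionless, arbitrage-free, discrete-time market with a constant nonnegative interest rate and dividend yield. In the same setting, we give a short, self-contained proof based on a square-root potential from online learning. Its core is one identity and two elementary inequalities. It delivers both of their American bounds at once, with their term $2q^2$ reduced to $q^2$. No smaller multiple of $q^2$ is valid in general.

**KEYWORDS**

American put options, potential functions, quadratic variation, robust upper bounds, superhedging

**JEL CLASSIFICATION**

C73, D81, G13

## 1 | INTRODUCTION

Since Black and Scholes (1973), options have usually been valued by specifying a stochastic model for the underlying asset. The resulting price is only as reliable as the model, which makes it useful to have bounds that hold across many models. DeMarzo, Kremer, and Mansour (2006, 2016) obtain such bounds for European options from regret-minimizing trading strategies. Their 2016 paper assumes only a bound on the realized quadratic variation. It analyzes a gradient strategy, observes that this strategy is suboptimal, and solves for the optimal path-independent one. Xue, Du, and Xu (2023) derive further bounds for European and Asian options from a momentum strategy.

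For an American option, a hedge must also cover early exercise. Margrabe (1978), Chen and Yeh (2002), and Chaudhury (2006) bound American options by suitable European claims. Hobson and Neuberger (2017) work from quoted European prices. Du, Xue, and Liu (2019) adapt the gradient strategy to obtain two closed-form bounds for the American put. Their main result, Theorem 2, is proved by following a two-dimensional regret vector with two free initial offsets, estimating the norm of its positive part, and solving a constrained optimization problem in three variables. Their Theorem 4 needs, in addition, a comparison between American and European puts.

This paper proves both theorems by one shorter argument. We write down a target wealth for each date and check that an explicit portfolio grows at least as fast as the target in every period. No regret vector, parameter optimization, or European option price is involved. The resulting bounds are also smaller whenever the maximal quadratic variation is positive.

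The ingredients have earlier sources. The square-root potential, and the rule of playing its derivative, come from the minimax strategy for online linear games of Abernethy, Bartlett, Rakhlin, and Tewari (2008); see also McMahan and Orabona (2014). There, the size of each move is bounded in advance. Here, realized squared returns are deducted from a total budget. Hedging against such a budget, and using convexity to pass from log returns to wealth, follow DeMarzo et al. (2016). Covering early exercise with a strike that grows at the interest rate goes back to Margrabe (1978) and also underlies Lemma 3 of Du et al. (2019). Our contribution is to combine these ideas into a direct proof with a better constant. The proof relies on no result from these papers.

Section 2 sets out the market and the strategy. Section 3 proves the bounds. Section 4 examines them in binomial models, and Section 5 concludes.

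## 2 | THE SQUARE-ROOT TRADING STRATEGY

The market is that of Du et al. (2019). Trading is frictionless and takes place at the dates $t_n=n\Delta t$, where $n=0,\dots,N$ and $\Delta t=T/N$. A bond earns the continuously compounded rate $r\ge0$. A stock has prices $S_n>0$ and pays the continuous dividend yield $d\ge0$. The gross returns of the stock and the bond in period $n$ are

$$1+r_{n,s}=e^{d\Delta t}\,\frac{S_n}{S_{n-1}},\qquad 1+r_b=e^{r\Delta t}.$$

Let $\Phi_T$ be the set of possible return paths. The excess log return and its maximal quadratic variation are

$$z_n=\ln(1+r_{n,s})-\ln(1+r_b),\qquad q^2=q^2(\Phi_T)=\sup_{\Phi_T}\sum_{n=1}^N z_n^2 .$$

We take $q^2<\infty$, since otherwise the bounds are vacuous.

Fix $a,b>0$. Investing $a$ in the stock, with dividends reinvested, and $b$ in the bond produces the values

$$A_n=a\,e^{dt_n}\frac{S_n}{S_0},\qquad B_n=b\,e^{rt_n}.$$

Set

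$$y_n=\ln\frac{A_n}{B_n},\qquad \rho_n=\sqrt{y_n^2+q^2-\sum_{k=1}^n z_k^2}.$$

On every path in $\Phi_T$ we have $y_n=y_{n-1}+z_n$ and $\rho_n\ge|y_n|$.

During period $n$, the *square-root strategy* keeps the fraction

$$w_n=\frac12\left(1+\frac{y_{n-1}}{\rho_{n-1}}\right)\in[0,1]$$

of its wealth in the stock and the rest in the bond. If $\rho_{n-1}=0$, it takes $w_n=1/2$. The weight is known at time $t_{n-1}$, and the wealth $G_n$ of this self-financing strategy satisfies

$$\frac{G_n}{G_{n-1}}=e^{r\Delta t}\left(1-w_n+w_ne^{z_n}\right).\tag{1}$$

## 3 | UPPER BOUNDS FOR AMERICAN OPTIONS

We first show that, with the right initial wealth, the strategy never falls behind either buy-and-hold position.

**Lemma 1** *If $G_0=\sqrt{ab}\,e^{\rho_0/2}$, then $G_n\ge\max\{A_n,B_n\}$ for all $n=0,\dots,N$ on every path in $\Phi_T$.*

*Proof* Define the target wealth $V_n=B_ne^{(y_n+\rho_n)/2}$. Then $V_0=G_0$, and $\rho_n\ge|y_n|$ gives $V_n\ge\max\{A_n,B_n\}$. It remains to show that $G$ grows at least as fast as $V$.

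Since $y_n=y_{n-1}+z_n$,

$$\rho_n^2-\rho_{n-1}^2=y_n^2-y_{n-1}^2-z_n^2=2y_{n-1}z_n.\tag{2}$$

The left side is at least $2\rho_{n-1}(\rho_n-\rho_{n-1})$, the difference being a square. Dividing by $2\rho_{n-1}$ gives

$$\rho_n-\rho_{n-1}\le(2w_n-1)z_n.\tag{3}$$

(If $\rho_{n-1}=0$, then $y_{n-1}=0$, so $\rho_n=0$ by (2), and (3) reads $0\le0$.) By (3), the convexity of the exponential, and (1),

$$\frac{V_n}{V_{n-1}}=e^{r\Delta t}e^{(z_n+\rho_n-\rho_{n-1})/2}\le e^{r\Delta t}e^{w_nz_n}\le e^{r\Delta t}\left(1-w_n+w_ne^{z_n}\right)=\frac{G_n}{G_{n-1}}.\qquad\square$$

Let $P^A=P^A(S_0,K,T\,|\,\Phi_T)$ be the price of a put with strike $K>0$ that can be exercised at the trading dates. For $a>0$ and $v\ge0$, write

$$U(a,v)=\sqrt{aK}\,\exp\left(\frac12\sqrt{v+\left(\ln\frac aK\right)^2}\right)-a.$$

**Theorem 2** *Suppose that $r,d\ge0$ and that there is no arbitrage. For every $a$ with $0<a\le S_0e^{-(d-r)^+T}$,*

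$$P^A\le U(a,q^2).\tag{4}$$

*Proof* Run the strategy of Lemma 1 with $b=K$, and sell short the stock position $A$. The combined portfolio is self-financing and costs $G_0-a=U(a,q^2)$. The condition on $a$ says that

$$a\,e^{dt}\le S_0\,e^{rt}\qquad\text{for all }t\in[0,T].\tag{5}$$

Hence $A_n\le e^{rt_n}S_n$, and Lemma 1 gives, at every date,

$$G_n-A_n\ge(B_n-A_n)^+\ge e^{rt_n}(K-S_n)^+\ge(K-S_n)^+.$$

The portfolio therefore covers the put whenever it is exercised, and has nonnegative value if the put expires unexercised. If $P^A$ exceeded $U(a,q^2)$, selling the put and buying the portfolio would be an arbitrage. $\square$

The function $U$ is strictly increasing in $v$, so (4) implies $P^A\le U(a,2q^2)$. Both $a=S_0e^{-dT}$ and $a=S_0e^{-(d-r)^+T}$ are admissible, because $(d-r)^+\le d$. Substituting these two values gives the following.

**Corollary 3** (Du et al., 2019, Theorems 2 and 4 and Corollary 5) *Suppose that $r,d\ge0$ and that there is no arbitrage. The inequality*

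$$P^A\le K\exp\left\{\frac12\left(\ln\frac{S_0}{K}-\delta T\right)+\frac12\sqrt{2q^2(\Phi_T)+\left(\ln\frac{S_0}{K}-\delta T\right)^2}\right\}-S_0e^{-\delta T}$$

*holds for $\delta=d$ and for $\delta=(d-r)^+$. Hence $P^A$ is at most the smaller of these two bounds.*

The choice $\delta=d$ is their Theorem 2.[^1] The choice $\delta=(d-r)^+$ gives both cases of their Theorem 4. Their European bound (their Lemma 1) also follows, again with $q^2$ in place of $2q^2$. Indeed, taking $a=S_0e^{-dT}$ and $b=Ke^{-rT}$ in Lemma 1 above gives $G_N-A_N\ge(K-S_N)^+$.

[^1]: Du et al. state the conditions $r,d\ge0$ in their Theorem 4 and use them in the proof of their Theorem 2. Neither condition can be dropped from the latter. For $q=0$ and large $K$, its bound equals $K-S_0e^{-dT}$. Exercise at $T$ is worth more than this if $r<0$, and exercise at $t_1<T$ is worth more if $d<0=r$.

Du et al. remark that their bounds extend to continuous exercise when $q^2(\Phi_T)$ converges as the grid is refined. In fact, any single grid is enough. The next result is not needed for Corollary 3, and we prove it in the Appendix.

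**Theorem 4** *Keep the assumptions of Theorem 2, but allow trading and exercise at every time in $[0,T]$. Compute $q^2$ from the returns sampled on the grid $t_0,\dots,t_N$. Then (4) still holds. If the values of $q^2$ along a sequence of grids have a finite limit, then (4) also holds with that limit in place of $q^2$.*

## 4 | NUMERICAL ANALYSIS

Two binomial examples show that the coefficient of $q^2$ in (4) cannot be lowered and indicate the size of the improvement.

### 4.1 | The one-period setting

Let $N=1$, $r=d=0$, $S_0=K$, and $S_1\in\{Ke^{q},Ke^{-q}\}$ with $q>0$. This market is complete, and the risk-neutral probability of the down move is $e^q/(1+e^q)$. Immediate exercise pays nothing, so

$$P^A=\frac{e^q}{1+e^q}\,K(1-e^{-q})=K\tanh\frac q2.$$

For a constant $c\ge0$,

$$\frac{U(K,cq^2)}{P^A}=\frac{e^{\sqrt c\,q/2}-1}{\tanh(q/2)}\longrightarrow\sqrt c\qquad\text{as }q\to0.$$

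Thus, if $q^2$ is replaced by $cq^2$ with $c<1$, then (4) fails in this market for $a=S_0$ and small $q$.

### 4.2 | The binomial tree setting

Suppose that the stock price is multiplied by $e^{\pm\sigma\sqrt{\Delta t}}$ in each period. Then $z_n=\pm\sigma\sqrt{\Delta t}+(d-r)\Delta t$, and

$$q^2=T\left(\sigma+|d-r|\sqrt{\Delta t}\right)^2.$$

Du et al. use $S_0=100$, $T=0.25$, $\sigma=0.1$, $d=0.04$, $N=10{,}000$, and $r\in\{0.06,0.02\}$. Both rates give $q=0.05005$. Table 1 evaluates the formulas at $K=100$.

**TABLE 1** Upper bounds for the at-the-money put

| Interest rate | Du et al. (2019), Corollary 5 | Bound (4) with $a=S_0e^{-(d-r)^+T}$ |
|---|---|---|
| $r=0.06$ | 3.60 | 2.53 |
| $r=0.02$ | 3.85 | 2.79 |

## 5 | CONCLUSIONS AND FUTURE WORK

The American put bounds of Du et al. (2019) follow from a one-period comparison between a portfolio and an explicit target. Under their assumptions, this comparison gives both bounds together and halves the coefficient of the quadratic variation. The new coefficient is the smallest possible in a formula of this form. We do not claim that (4) is the cheapest superhedging price for a given strike and a given $q$. It would be useful to know whether another target, equally easy to verify, gives tighter bounds far from the money.

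## APPENDIX

**Proof of Theorem 4**

*Proof* The seller of the put buys the portfolio used in the proof of Theorem 2 and runs it until $T$, whatever the holder does. If the put is never exercised, the seller ends with $G_N-A_N\ge0$.

Suppose that the put is exercised at time $t$, when the stock price is $S(t)$. The seller borrows $K$ and buys one share, which leaves exactly the amount $K-S(t)$ owed to the holder. With interest accrued and dividends reinvested, the net liability from this trade at time $T$ is

$$X=Ke^{r(T-t)}-e^{d(T-t)}S_N.$$

By (5), $a/S_0\le e^{(r-d)t}$, and therefore

$$B_N-A_N\ge Ke^{rT}-e^{(r-d)t}e^{dT}S_N=e^{rt}X.$$

Lemma 1 now gives $G_N-A_N\ge e^{rt}X^+\ge X$. The seller is covered in every case at the initial cost $U(a,q^2)$, so the absence of arbitrage implies (4).

This argument applies to each grid separately, and the price of the continuously exercisable put does not depend on the grid. The last assertion therefore follows from the continuity of $U$ in $v$. $\square$
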